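\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ass}[Th]{Assumption}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\e{{\varepsilon}}
\def\cP{{\mathcal P}}
\def\ex{{\mathrm{epr}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The price of a distribution in multifidelity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-fidelity models can greatly reduce the cost of estimating the mean of an expensive quantity of interest (QoI). We determine how much more it costs to learn the whole distribution in the $1$-Wasserstein metric. For every class of laws on $\R^q$ with bounded second moments, the worst-case ratio of the two costs equals the metric entropy of the class, up to logarithmic factors and a constant change of scale. Under a fourth-moment condition, an explore-then-commit algorithm attains the upper bound at finite budget, with no hierarchy, known correlations, linear model or independent residuals. We then prove that the laws of fixed-degree polynomials in arbitrarily many Gaussian or uniform inputs have entropy $O(\e^{-\eta})$ for every $\eta>0$. Hence the full distribution of a polynomial chaos costs only $\e^{-o(1)}$ times as much as the best linear unbiased estimator of its mean. This holds for any number of inputs and any fixed number of outputs, and no density need exist. For models that are merely smooth, the ratio is $\e^{-q}$ up to logarithms.
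\end{abstract}

\section{Introduction}

Multifidelity methods estimate statistics of an expensive simulation by running it alongside cheaper, correlated ones. For the mean there is a well-developed theory. Multilevel Monte Carlo \cite{Giles}, multifidelity Monte Carlo \cite{PWG} and approximate control variates \cite{GGEJ} are all linear unbiased estimators, and the best such estimator is known \cite{SU}. The correlations needed to tune these methods can be learned during the computation \cite{XKKN,Dixon}.

Less is understood about the full distribution. Multilevel methods for distribution functions \cite{GNR,KN} rely on a hierarchy of models and on smoothness of the function being estimated. Xu and Narayan \cite{XN} gave the first method for an ensemble without a hierarchy. They assume that the high-fidelity output is a linear function of the low-fidelity outputs plus an \emph{independent} residual. If the residual has size $\sigma$, then $m$ high-fidelity runs contribute a $1$-Wasserstein error of order $\sigma/\sqrt m$, as they do for the mean. The authors note that independence is unlikely for discretized PDEs, and their error stops decreasing when the model is misspecified. Han et al.\ \cite{Han} restored consistency by using indicator functions as control variates. However, the indicators of two outputs at distance $\sigma$ typically disagree with probability of order $\sigma$, so the error becomes $\sqrt{\sigma/m}$. The same accuracy then takes $1/\sigma$ times as many high-fidelity runs, and the loss is greatest when the low-fidelity models are best.

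This leaves two questions. How much more does a distribution cost than a mean? And for which simulations does it cost essentially no more, however the models depend on one another?

\subsection{Contributions of this paper}

We call the worst-case ratio of the two costs the \emph{price} of a class of laws (Definition \ref{def:price}). Our contributions are the following.
\begin{itemize}
\item We show that the price of every class is its $1$-Wasserstein metric entropy, up to logarithms. This is specific to the multifidelity setting. With a single model, laws on $[0,1]$ can be learned from $O(\e^{-2})$ samples, like their means, although their entropy has order $1/\e$. We also give an adaptive algorithm that attains the upper bound and reports its own accuracy.
\item We show that polynomial chaos laws of fixed degree have subpolynomial entropy, uniformly in the number of inputs. Their distribution is therefore almost as cheap as their mean. In contrast, bounds on any fixed number of derivatives of the model save no power of $\e$.
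\end{itemize}

To our knowledge the second result is new even for a single model. There it gives a sample complexity of $\e^{-2-o(1)}$, whereas the empirical measure of an absolutely continuous law on $\R^q$, $q\ge3$, needs order $\e^{-q}$ samples \cite{Dudley}. It does not follow from regularity of densities. A Gaussian polynomial of degree $d$ has in general only $1/d$ derivatives of its density in $L^1$ \cite{BKZ} (see \cite{KZ} for polynomial maps), and a vector of polynomials may have no density. Herry, Malicet and Poly \cite{HMP} proved that norm balls of Gaussian polynomials of bounded degree give compact sets of laws, and Jones \cite{Jones} proved a related regularity lemma. Our theorem bounds the size of these compact sets.

Several of our tools are borrowed. We use the minimum distance principle of Yatracos \cite{Yatracos}, Maurey's sampling argument \cite{Pisier}, and the passage from global to local entropy \cite{YB}. The entropy theorem rests on Kane's structure theory for Gaussian polynomials \cite{Kane1,Kane2}, which we extend to several polynomials and to uniform inputs. We combine it with Malliavin's integration by parts \cite{Nualart} and the Yomdin--Gromov lemma \cite{BN}.

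Section \ref{sec:setup} formulates the problem, and Section \ref{sec:metric} collects facts on the Wasserstein metric. Section \ref{sec:est} characterizes the price, and Section \ref{sec:alg} gives the adaptive algorithm. Section \ref{sec:chaos} treats polynomial and smooth models, with one technical proof deferred to the appendix. Section \ref{sec:concl} concludes.

\section{Problem setup}\label{sec:setup}

\subsection{Notation}

Let $Y=X_0\in\R^q$ be the high-fidelity output, with law $\mu$. Let $X_1,\dots,X_n$ be low-fidelity outputs of any finite dimensions. Model $i$ has a known cost $c_i>0$. A \emph{query} of $S\subseteq\{0,\dots,n\}$ costs $c(S)=\sum_{i\in S}c_i$ and returns a fresh independent copy of $X_S=(X_i)_{i\in S}$. A \emph{learner} chooses queries sequentially, possibly at random, and returns a law on $\R^q$. As in \cite{XN}, only model evaluations are charged. We put $c_\ex=\sum_{i=0}^nc_i$.

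We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\Var(V)=\E|V-\E V|^2$. Accuracies $\e$ lie in $(0,1/2]$, and $L_\e=\log_2(1/\e)$. The constant $C$ may change from line to line.

\subsection{Linear mean estimators}

A \emph{linear mean estimator} consists of finitely many sets $S_k$, not necessarily distinct, and matrices $A_k$ such that
\begin{align}\label{unb}
\sum_kA_kx_{S_k}=x_0\qquad\text{for all }x=(x_0,\dots,x_n).
\end{align}
It queries each $S_k$ once, multiplies the answer by $A_k$, and sums. Condition \eqref{unb} says that it is unbiased whatever the model means are. Its cost is $\sum_kc(S_k)\ge c_0$, and its mean squared error is $\sum_k\Var(A_kX_{S_k})$. Our benchmark is
\[
b(\e)=\text{the least cost of a linear mean estimator with mean squared error at most }\e^2 .
\]
This is the cost of the optimally allocated best linear unbiased estimator \cite{SU} when all covariances are supplied for free.

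\subsection{Assumptions}

The following normalization is in force throughout.
\begin{Ass}\label{a1}
All outputs have finite second moments, and $\E|Y|^2\le1$.
\end{Ass}
The next assumption is used only for the adaptive algorithm. Let $V=(1,X_0,\dots,X_n)\in\R^{\bar q}$.
\begin{Ass}\label{a2}
For a known $\kappa\ge1$ and all $a\in\R^{\bar q}$, $\E(a^\top V)^4\le\kappa\,(\E(a^\top V)^2)^2$.
\end{Ass}
It holds with $\kappa=\kappa(d)$ if all outputs are polynomials of degree at most $d$ in independent Gaussian or uniform inputs; see \eqref{mom}. We make no assumption on conditional expectations or on independence of residuals.

\subsection{Main results}

Fix a nonempty class $\cP$ of laws on $\R^q$ with second moments at most $1$. Its \emph{metric entropy} $H(\e)$ is the logarithm of the least number of $W_1$-balls of radius $\e$ that cover it. We fix a set $\mathcal N_\e$ of centers of such a cover, and write $\dist(\mu,\cP)=\inf_{\nu\in\cP}W_1(\mu,\nu)$.

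\begin{Def}[Price]\label{def:price}
A $\delta$-instance is an ensemble with $\dist(\mu,\cP)\le\delta$, together with a linear mean estimator of mean squared error at most $\delta^2$. The learner is told $\delta$, the costs and the estimator. The price $\Lambda(\e)$ of $\cP$ is the infimum of all $\Lambda$ for which some learner does the following on every $\delta$-instance with $\e\le\delta\le1/2$. It spends at most $\Lambda$ times the cost of the estimator, and with probability at least $2/3$ it returns a law within $10\delta$ of $\mu$.
\end{Def}

The tolerance $\dist(\mu,\cP)\le\delta$ means that the class need only be correct to the accuracy sought. We prove the following.
\begin{itemize}
\item \textbf{Theorems \ref{upper} and \ref{lower}:} For every class, with $C=C(q)$,
\[
\frac{H(24\e)}{CL_\e^3}-1\ \le\ \Lambda(\e)\ \le\ CL_\e^2\,(1+H(\e)).
\]
\item \textbf{Theorem \ref{adaptive}:} The upper bound is attained without being told a mean estimator, after $O(\kappa\bar q)$ exploration samples.
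\item \textbf{Theorem \ref{chaos} and Corollary \ref{cor}:} For polynomial chaos of degree $d$ in any number of inputs, $H(\e)$ and $\Lambda(\e)$ are at most $C(d,q,\eta)\,\e^{-\eta}$ for every $\eta>0$.
\item \textbf{Theorem \ref{smooth}:} For models with $r$ bounded derivatives, $\Lambda(\e)$ is $\e^{-q}$ up to logarithms, for every $r$.
\end{itemize}

\section{Distribution metrics and related results}\label{sec:metric}

\subsection{Selection among finitely many laws}

The distance $W_1(\mu,\nu)$ is the least value of $\E|Y-Y'|$ over couplings of $\mu$ and $\nu$. By Kantorovich--Rubinstein duality \cite{Villani}, it is also the maximum of $\mu(\varphi)-\nu(\varphi)$ over $1$-Lipschitz $\varphi$, where $\mu(\varphi)=\int\varphi\,d\mu$.

Given a finite set $\mathcal N$ of laws, let $\mathcal F$ contain one maximizing $\varphi$ for each pair of them, so $|\mathcal F|\le|\mathcal N|^2$. Given estimates $T(\varphi)$ of $\mu(\varphi)$, choose
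\begin{align}\label{select}
\widehat\mu\in\operatorname*{arg\,min}_{\nu\in\mathcal N}\ \max_{\varphi\in\mathcal F}|\nu(\varphi)-T(\varphi)|.
\end{align}

\begin{Lemma}[cf.\ \cite{Yatracos}]\label{yat}
If $|T(\varphi)-\mu(\varphi)|\le\e$ on $\mathcal F$, then $W_1(\widehat\mu,\mu)\le3\dist(\mu,\mathcal N)+2\e$.
\end{Lemma}
\begin{proof}
Let $\nu\in\mathcal N$ be closest to $\mu$. The maximum in \eqref{select} is at most $W_1(\nu,\mu)+\e$ at $\nu$, and hence also at $\widehat\mu$. The function attached to the pair $(\widehat\mu,\nu)$ gives $W_1(\widehat\mu,\nu)\le2W_1(\nu,\mu)+2\e$. Now use the triangle inequality.
\end{proof}

\subsection{Local entropy}

\begin{Lemma}\label{local}
Let $0<r_0<1$. There are $r\in[r_0,2)$ and laws $\nu,\mu_1,\dots,\mu_N\in\cP$ such that $W_1(\mu_i,\nu)\le2r$, $W_1(\mu_i,\mu_k)>r$ for $i\ne k$, and $\log N\ge H(r_0)/(2+\log_2(1/r_0))$.
\end{Lemma}
\begin{proof}
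Let $N(r)$ be the largest size of such a family at scale $r$. By maximality, the part of $\cP$ in a ball of radius $2r$ centered in $\cP$ is covered by $N(r)$ balls of radius $r$ centered in $\cP$. The diameter of $\cP$ is at most $2$. Hence $H(r_0)\le\sum_j\log N(2^jr_0)$, where the sum is over $j\ge0$ with $2^jr_0<2$. Take the largest term.
\end{proof}

\section{Minimum distance estimator with linear emulators}\label{sec:est}

\subsection{Exploitation}

A \emph{ladder} of height $J$ is a sequence $Y_0=Y,Y_1,\dots,Y_{J-1},Y_J=0$, in which $Y_j$ is a known affine function of $X_{T_j}$. Here $T_0=\{0\}$ and $T_J=\emptyset$. Its work and variance are
\[
w=\sum_{j=0}^{J-1}2^jc(T_j),\qquad v=\sum_{j=1}^{J}2^{-j}\,\E|Y-Y_j|^2 .
\]
A \emph{block} makes $2^j$ queries of $T_j\cup T_{j+1}$ for each $0\le j<J$. It costs at most $2w$ and gives the unbiased estimate
\[
\varphi(0)+\sum_{j=0}^{J-1}\big(\text{average of the $2^j$ values of }\varphi(Y_j)-\varphi(Y_{j+1})\big)
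\]
of $\mu(\varphi)$. To \emph{exploit} the ladder, draw $n_2$ groups of $n_1$ blocks, let $T(\varphi)$ be a median of the $n_2$ group averages, and apply \eqref{select}. The same samples serve for all $\varphi$.

\begin{Lemma}\label{exploit}
If $n_1\ge24v/\e^2$ and $n_2\ge16\log|\mathcal N|+40$, then $W_1(\widehat\mu,\mu)\le3\dist(\mu,\mathcal N)+2\e$ with probability at least $0.99$. The cost is at most $2wn_1n_2$.
\end{Lemma}
\begin{proof}
For $1$-Lipschitz $\varphi$, a block has variance at most $\sum_{j<J}2^{-j}\E|Y_j-Y_{j+1}|^2\le6v$. By Chebyshev's inequality, a group average errs by more than $\e$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n_2/8}\le e^{-5}|\mathcal N|^{-2}$. Take a union bound over $\mathcal F$ and apply Lemma \ref{yat}.
\end{proof}

\subsection{Upper bound}

Every linear mean estimator yields a ladder. For $M\ge1$, keep each term $k$ independently with probability $1/M$. Let $T$ be the union of the kept sets, and evaluate all kept terms on one realization of the models:
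\begin{align}\label{thin}
Y^{M}=M\sum_{k\text{ kept}}A_kX_{S_k}.
\end{align}

\begin{Lemma}\label{maurey}
Suppose the estimator has cost $b$ and mean squared error at most $\e^2$. On average over the choice of kept terms, $c(T)\le b/M$ and $\Var(Y-Y^M)\le M\e^2$. Consequently, there are a set $T$ with $c(T)\le2b/M$ and an affine function $Y'$ of $X_T$ with $\E|Y-Y'|^2\le2M\e^2$.
\end{Lemma}
\begin{proof}
The cost bound is immediate. By \eqref{unb}, $Y-Y^M=\sum_k\zeta_kA_kX_{S_k}$, where the $\zeta_k$ are independent, centered and of variance $M-1$. So the average variance is $(M-1)\sum_k\Var(A_kX_{S_k})$. For some choice of kept terms, $Mc(T)/b+\Var(Y-Y^M)/(M\e^2)\le2$. For that choice take $Y'=Y^M+\E(Y-Y^M)$.
\end{proof}

\begin{Th}\label{upper}
For an absolute constant $C$, $\Lambda(\e)\le CL_\e^2(1+H(\e))$.
\end{Th}
\begin{proof}
Take a $\delta$-instance whose estimator costs $b$, and let $J=\lceil2L_\delta\rceil$. Draw one joint sample $X'$ of all models used by the estimator, at cost at most $b$. For $1\le j<J$, form \eqref{thin} with $M=2^j$ and set
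\[
Y_j=Y^{M}(X)+X_0'-Y^{M}(X').
\]
Averaging over $X'$ turns $\E|Y-Y_j|^2$ into $2\Var(Y-Y^M)$. Also $2^{-J}\E|Y|^2\le\delta^2$. By Lemma \ref{maurey}, this random ladder has $\E w\le Jb$ and $\E v\le2J\delta^2$. So $w\le10Jb$ and $v\le20J\delta^2$ with probability at least $0.8$.

Stop if $w>10Jb$. Otherwise exploit with $\mathcal N=\mathcal N_\delta$, $n_1=480J$ and $n_2=\lceil16H(\delta)+40\rceil$. Since $\dist(\mu,\mathcal N_\delta)\le2\delta$, Lemma \ref{exploit} gives error at most $8\delta$ with probability at least $0.79$. The total cost is at most $CL_\delta^2(1+H(\delta))b$, and $\delta\ge\e$.
\end{proof}

\subsection{Lower bound}

The hard ensembles are built from optimal transport plans between nearby members of $\cP$. Cheap models see only the long displacements of a plan, and expensive models also see the short ones.

\begin{Th}\label{lower}
For a constant $C=C(q)$, $H(24\e)\le CL_\e^3(1+\Lambda(\e))$.
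\end{Th}
\begin{proof}
We may assume $24\e<1$, since otherwise $H(24\e)=0$. Apply Lemma \ref{local} with $r_0=24\e$, and put $\delta=r/24\in[\e,1/12)$.

We first round the laws. Send $y$ to $0$ if $|y|>2/\delta$, and otherwise round its coordinates toward zero to multiples of $\delta/(2\sqrt q)$. This moves each law by at most $\delta$ in $W_1$ and does not increase second moments. The rounded laws, still denoted by $\nu$ and $\mu_i$, live on a grid $\mathbb G$ with $\log|\mathbb G|\le CL_\delta$. They satisfy
\[
\dist(\mu_i,\cP)\le\delta,\qquad W_1(\mu_i,\nu)\le50\delta,\qquad W_1(\mu_i,\mu_k)>22\delta\quad(i\ne k).
\]

\emph{The ensembles.} Given $i$, let $(U,Y)$ be an optimal coupling of $\nu$ and $\mu_i$, and let $\Delta=|Y-U|$. Put $\ell_j=2^{2-j}/\delta$, and let $n\le CL_\delta$ be the first index with $\ell_n<\delta/(2\sqrt q)$. For $0\le j\le n$, define a model of cost $1/\ell_j$ by
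\[
V_j=Y\ \text{ if }\Delta>\ell_j,\qquad V_j=U\ \text{ otherwise}.
\]
Then $V_0=U$, and $V_n=Y$ is the high-fidelity model.

\emph{The mean is cheap.} Use the multilevel estimator with $\lceil2/\delta^2\rceil$ samples of $V_0$ and $\lceil100\ell_{j-1}/\delta\rceil$ samples of $V_j-V_{j-1}$. We have
\[
\E|V_j-V_{j-1}|^2\le\ell_{j-1}\,\E[\Delta;\ \ell_j<\Delta\le\ell_{j-1}].
\]
Hence the mean squared error is at most $\delta^2/2+\delta\,\E\Delta/100\le\delta^2$. Each level costs at most $C/\delta$, so the total cost is $b\le CL_\delta/\delta$. We obtain $N$ different $\delta$-instances with the same costs and the same estimator.

\emph{Each query is uninformative.} If $j$ is the highest level in a query, the answer is a function of $(U,V_j)$. We may therefore reveal this pair. Define a reference law for the pair that does not depend on $i$. Draw $U$ from $\nu$. With probability $p_j=\min\{1/2,\delta/\ell_j\}\ge\delta^2/4$, let the second component be uniform on $\mathbb G$, and otherwise let it equal $U$. The true first marginal is also $\nu$, and $\P(V_j\ne U)\le50\delta/\ell_j$. So the relative entropy of the true law with respect to the reference law is at most
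\[
\log\frac1{1-p_j}+\frac{50\delta}{\ell_j}\log\frac{|\mathbb G|}{p_j}\le\frac{C\delta L_\delta}{\ell_j}.
\]
This is at most $C\delta L_\delta$ times the cost of the query.

Let $i$ be uniform on $\{1,\dots,N\}$, and suppose the learner spends at most $\Lambda b$. By the chain rule, the mutual information between $i$ and the transcript is at most $C\delta L_\delta\Lambda b\le C\Lambda L_\e^2$. An answer within $10\delta$ of $\mu_i$ identifies $i$. Fano's inequality gives $\frac23\log N\le\log2+C\Lambda L_\e^2$, while $\log N\ge H(24\e)/(CL_\e)$.
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{An adaptive algorithm}

We now drop the knowledge of a good mean estimator. Following the explore-then-commit scheme of \cite{XN}, we fit the emulators by least squares. The procedure below is called Algorithm 1. Its inputs are the budget $B$, the costs, $\kappa$ and the nets $\mathcal N_\e$. The constant $C_0$ is absolute.

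\begin{enumerate}
\item \emph{(Exploration)} Draw $m=\lceil C_0\kappa\bar q\rceil$ joint samples of all models. For each $S$, regress $Y$ on $X_S$ with an intercept. Let $\widehat Y_S$ be the fitted emulator and $\widehat\sigma_S^2$ its average squared residual on these samples.
\item \emph{(Planning)} For $\e=2^{-1},2^{-2},\dots$, put
\[
J=2L_\e,\qquad n_1=2000J,\qquad n_2=\lceil16H(\e)+40\rceil,\qquad \beta=\frac{B-mc_\ex}{2Jn_1n_2}.
\]
For $1\le j<J$, let $T_j$ minimize $\widehat\sigma_S$ subject to $c(S)\le2^{-j}\beta$. Call $\e$ \emph{admissible} if
\[
\beta\ge c_0\qquad\text{and}\qquad\sum_{j=1}^{J-1}2^{-j}\widehat\sigma_{T_j}^2\le40J\e^2 .
\]
Only finitely many $\e$ are admissible. Let $\widehat\e$ be the smallest.
\item \emph{(Exploitation)} With the parameters of $\widehat\e$, exploit the ladder $Y_j=\widehat Y_{T_j}$ using $\mathcal N=\mathcal N_{\widehat\e}$. Return $\widehat\mu$ and $\widehat\e$.
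\end{enumerate}
If $B<mc_\ex$ or no $\e$ is admissible, the algorithm reports an insufficient budget.

\subsection{Finite-budget performance}

\begin{Th}\label{adaptive}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm 1 spends at most $B$. Outside an event of probability $0.02$, any pair that it returns satisfies
\[
W_1(\widehat\mu,\mu)\le3\dist(\mu,\cP)+5\widehat\e .
\]
There is an absolute constant $C$ such that, if $\e\in\{2^{-1},2^{-2},\dots\}$ and
\begin{align}\label{budget}
B\ge mc_\ex+CL_\e^2\,(1+H(\e))\,b(\e),
\end{align}
then with probability at least $0.95$ it returns a pair with $\widehat\e\le\e$.
\end{Th}
\begin{proof}
The ladder has $w\le J\beta$, which gives the cost bound.

We use Oliveira's lower tail bound \cite[Theorem 1.1]{Oliveira}. Under Assumption \ref{a2}, if $m\ge C_0\kappa\bar q$, then with probability at least $0.99$ the sample average of $(a^\top V)^2$ is at least $\frac12\E(a^\top V)^2$ for all $a$ simultaneously. Condition on exploration data in this event. Each coordinate of $Y-\widehat Y_S$ has the form $a^\top V$, so $\E|Y-\widehat Y_S|^2\le2\widehat\sigma_S^2$ for all $S$. Hence $v\le80J\widehat\e^{\,2}+\widehat\e^{\,2}$, and $n_1\ge24v/\widehat\e^{\,2}$. Lemma \ref{exploit} gives the error bound.

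For large $C$, \eqref{budget} implies $\beta\ge2b(\e)\ge c_0$. By Lemma \ref{maurey}, for each $j$ there is a deterministic affine emulator with cost at most $2^{-j}\beta$ and mean squared residual at most $2^{j+1}\e^2$. Its average squared residual on the exploration samples is at least $\widehat\sigma_{T_j}^2$. Therefore $\E\sum_j2^{-j}\widehat\sigma_{T_j}^2\le2J\e^2$. By Markov's inequality, $\e$ is admissible with probability at least $0.95$.
\end{proof}

\begin{Rem}
The class $\cP$ may be a short list of estimates computed from separate samples, such as the emulator of \cite{XN} and the empirical measure. The algorithm then returns one whose error is at most three times the best error plus $5\e$, at cost $O(L_\e^2\,b(\e))$ beyond exploration. This protects that emulator against misspecification.
\end{Rem}

\section{Polynomial chaos and smooth models}\label{sec:chaos}

\subsection{Polynomial chaos}

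Let $Z=(Z_1,\dots,Z_D)$ have independent coordinates, each either standard Gaussian or uniform on $[-1,1]$. Let $\Pi_d$ be the space of polynomials in $Z$ of total degree at most $d$, with the $L^2$ norm $\|\cdot\|$. Let $\cP_{d,q}$ be the set of laws of all $f\in\Pi_d^q$ with $\E|f|^2\le1$, taken over \emph{all} $D$ and all such $Z$.

\begin{Th}\label{chaos}
For all $d,q\ge1$ and $\eta>0$, the entropy of $\cP_{d,q}$ satisfies $H(\e)\le C(d,q,\eta)\,\e^{-\eta}$.
\end{Th}

\begin{Cor}\label{cor}
Let $\cP=\cP_{d,q}$ and $\eta>0$. The following hold with $C=C(d,q,\eta)$.
\begin{enumerate}
\item[(i)] $\Lambda(\e)\le C\e^{-\eta}$.
\item[(ii)] Let $\mu\in\cP$, let Assumption \ref{a2} hold, and let $\e$ be a power of $1/2$. If $B\ge mc_\ex+C\e^{-\eta}b(\e)$, then Algorithm 1 achieves $W_1(\widehat\mu,\mu)\le5\e$ with probability at least $0.9$.
\item[(iii)] With no low-fidelity models, $C\e^{-2-\eta}$ samples suffice to learn any $\mu\in\cP$ to accuracy $\e$ with probability at least $0.9$.
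\end{enumerate}
\end{Cor}
\begin{proof}
Insert Theorem \ref{chaos}, with exponent $\eta/2$, into Theorems \ref{upper} and \ref{adaptive}. For (iii), $b(\e)\le c_0\lceil\e^{-2}\rceil$, and $m$ is bounded by \eqref{mom} below.
\end{proof}

For example, if a multilevel hierarchy computes the mean of such an output at cost $O(\e^{-2})$, then its distribution costs $O(\e^{-2-\eta})$.

The proof of Theorem \ref{chaos} has three steps. We write $f$ as a polynomial in boundedly many nondegenerate features. We show that these features have a joint density that is smooth at a scale $\e^{O(\theta)}$, with $\theta$ as small as we like. Finally we integrate this density along the fibers of the polynomial, which leaves smooth functions of only $q$ variables. The last step is essential, because the number of features grows as $\theta$ decreases.

In the rest of this subsection and in the appendix, \emph{bounded} means bounded in terms of the fixed parameters of the statement, independently of $\e$, $D$ and the polynomials. We take $\e$ small enough in terms of the same parameters. The letters $m$, $S$ and $A$ are used locally.

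The law of $Z$ is log-concave, so moments of polynomials are equivalent \cite{CW}:
\begin{align}\label{mom}
(\E|p|^k)^{1/k}\le C(d,k)\,\E|p|\qquad(p\in\Pi_d,\ k\ge1).
\end{align}
For a Gaussian coordinate, put $\omega_i=1$ and $\mathcal L_i=\partial_i^2-z_i\partial_i$. For a uniform one, put $\omega_i=1-z_i^2$ and $\mathcal L_i=\partial_i\omega_i\partial_i$. Given a set $I$ of uniform coordinates, define
\[
\nabla_Ip=(\sqrt{\omega_i}\,\partial_ip)_{i\notin I},\qquad \mathcal L=\sum_{i\notin I}\mathcal L_i .
\]
Then $\E[u\,\mathcal Lp]=-\E[\nabla_Iu\cdot\nabla_Ip]$, also conditionally on $Z_I$. Products of Hermite and Legendre polynomials diagonalize $\mathcal L$, so its norm on $\Pi_d$ is at most $d(d+1)$. Together with \eqref{mom}, this shows that if $p,p'$ are polynomials of bounded degree and norm, then so are $pp'$, $\mathcal Lp$ and $\nabla_Ip\cdot\nabla_Ip'$. For $g\in\Pi_d^m$, put
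\[
s_I(g)=\min_{|a|=1}|\nabla_I(a\cdot g)|,
\]
with $s_I(g)=\infty$ if $m=0$.

\begin{Lemma}\label{decomp}
Fix $d,q,N\ge1$ and $\theta\in(0,1)$. Let $f\in\Pi_d^q$ with $\|f_i\|\le1$. There are a set $I$ of uniform coordinates, a vector $g\in\Pi_d^m$ with $\|g_j\|\le1$, and a polynomial map $h$, such that $|I|$, $m$ and $\deg h$ are bounded and
\[
\|f_i-h_i(Z_I,g)\|\le\e^N\quad(1\le i\le q),\qquad\P(s_I(g)<\e^\theta)\le\e^N .
\]
\end{Lemma}

For one polynomial in Gaussian inputs, this is essentially \cite[Theorem 6]{Kane2}. The general case is proved in Appendix \ref{app}.

\begin{Lemma}\label{density}
Let $I,g$ be as in Lemma \ref{decomp}. There is a weight $0\le\chi\le1$ with $\E(1-\chi)\le\e^N$ such that the measure $\E[\chi;(Z_I,g)\in\cdot\,]$ has a smooth density $\rho$ on $(-1,1)^I\times\R^m$, with
\[
|\partial^\alpha\rho|\le C_\alpha\,\e^{-4\theta(|\alpha|+m)}\qquad\text{for every multi-index }\alpha .
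\]
\end{Lemma}
\begin{proof}
If $m=0$, take $\chi=1$. Otherwise let $\Gamma_{jk}=\nabla_Ig_j\cdot\nabla_Ig_k$ and $\Xi=\e^{2\theta}\Gamma^{-1}$. Fix a smooth $\chi_0$ with values in $[0,1]$ that equals $1$ on $[0,m]$ and $0$ on $[2m,\infty)$. Put $\chi=\chi_0(\tr\Xi)$, and $\chi=0$ where $\Gamma$ is singular. Then $\chi$ is smooth, and it equals $1$ when $s_I(g)\ge\e^\theta$.

Call a function \emph{tame} if it is a bounded sum of terms $\chi_0^{(l)}(\tr\Xi)\,Q(\Xi)\,p$. Here $l$ is bounded, $Q$ is a monomial of bounded degree in the entries of $\Xi$, and $p$ is a polynomial of bounded degree and norm. Let $\E_z$ denote expectation given $Z_I=z$. A tame $u$ satisfies $\sup_z\E_z|u|\le C$. Indeed, $\Xi$ is bounded on the support of $u$, and $\E_zp^2$ is a nonnegative polynomial of bounded degree and integral in boundedly many variables.

For smooth $\psi$ with bounded derivatives, integration by parts gives
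\[
\E_z[u\,\partial_j\psi(g)]=-\E_z\Big[\psi(g)\sum_k\big(u\,(\Gamma^{-1})_{jk}\,\mathcal Lg_k+\nabla_I(u\,(\Gamma^{-1})_{jk})\cdot\nabla_Ig_k\big)\Big].
\]
We have $\Gamma^{-1}=\e^{-2\theta}\Xi$ and $\partial\Xi=-\e^{-2\theta}\Xi(\partial\Gamma)\Xi$. So the sum is $\e^{-4\theta}$ times a tame function. Iterating with $\psi(x)=e^{\mathrm i\xi\cdot x}$ gives, for every $s$,
\[
|\E_z[u\,e^{\mathrm i\xi\cdot g}]|\le C_s(1+\e^{4\theta}|\xi|)^{-s}.
\]
A derivative in a coordinate of $z$ turns a tame function into $\e^{-2\theta}$ times a tame function. Applied to the exponential, it produces a factor $\mathrm i\xi\cdot\partial g$. Hence
\[
|\partial_z^\beta\,\E_z[\chi e^{\mathrm i\xi\cdot g}]|\le C_{\beta,s}\,\e^{-4\theta|\beta|}(1+\e^{4\theta}|\xi|)^{-s}
\]
for all $\beta$ and $s$. Fourier inversion in $\xi$ finishes the proof.
\end{proof}

A \emph{basic cell} in $\R^\ell$ is a product of $\ell$ factors, each equal to $(0,1)$ or $\{0\}$. A map from a basic cell to $\R^\ell$ is \emph{cellular} if its $i$th component depends only on the first $i$ variables and is strictly increasing in the $i$th. Cellular maps are injective and closed under composition. A semialgebraic set or map has \emph{bounded complexity} if it is defined by boundedly many polynomials of bounded degree, with arbitrary coefficients. Given $r$, a \emph{chart} is a semialgebraic cellular $C^r$ map with bounded complexity and bounded $C^r$ norm.

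We use the cellular Yomdin--Gromov lemma of Binyamini and Novikov \cite{BN}, in its form uniform over families. \emph{Let $E\subseteq(0,1)^\ell$ and $F:E\to(0,1)^k$ be semialgebraic of bounded complexity, and fix $r$. Then $E$ is the union of the images of boundedly many charts $\phi_i$ for which $F\circ\phi_i$ has bounded $C^r$ norm.} To integrate, we need a small supplement.

\begin{Lemma}\label{charts}
The charts can be chosen with disjoint images.
\end{Lemma}
\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being trivial. First ignore $F$. Cylindrical decomposition partitions $E$ into boundedly many graphs $x_\ell=a(x')$ and bands $a(x')<x_\ell<a'(x')$, all of bounded complexity. Apply the induction hypothesis to $(a,a')$, rescaled into the open cube. Extend each resulting chart $\psi$ by the last component $(1-t_\ell)\,a\circ\psi+t_\ell\,a'\circ\psi$, with $t_\ell=0$ for a graph. This proves the claim for sets.

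Now take a cover $\phi_1,\phi_2,\dots$ adapted to $F$. Apply the claim for sets to the preimage under $\phi_i$ of the points not covered by earlier charts, ignoring factors $\{0\}$. Then compose with $\phi_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chaos}]
Assume $\eta<1$. Put $\theta=\eta/(20q)$, and apply Lemmas \ref{decomp} and \ref{density} with $N=2$. \emph{Then} fix an integer $r\ge6q/\eta$ that also exceeds the bound on $m$.

Write $h=h(Z_I,g)$ and $\chi'=\chi\,\mathbf 1\{|g|_\infty<\e^{-\theta},\ |h|_\infty<1/\e\}$. By \eqref{mom} and Markov's inequality, $\E(1-\chi')\le C\e^2$. By the Cauchy--Schwarz inequality, every $1$-Lipschitz $\varphi$ with $\varphi(0)=0$ satisfies
\begin{align}\label{trunc}
|\E\varphi(f)-\E[\chi'\varphi(h)]|\le C\e .
\end{align}

Rescale $(-1,1)^I\times(-\e^{-\theta},\e^{-\theta})^m$ to the unit cube of dimension $k=|I|+m$. The rescaled density satisfies $\|\rho\|_{C^r}\le C\e^{-5\theta(r+m)}\le C\e^{-10\theta r}$. In these coordinates, consider the graph
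\[
E=\{(y,x):\ x\in(0,1)^k,\ y=h(x),\ |y|_\infty<1/\e\},
\]
with the output variables \emph{first}. It has bounded complexity. Rescale $y$ to the unit cube, apply Lemma \ref{charts} with smoothness $r+1$, and undo the rescaling. Since the charts are cellular, they have the form $(t,s)\mapsto(y_i(t),x_i(t,s))$, where $t$ denotes the first $q$ variables. We have $\|y_i\|_{C^r}\le C/\e$ and $\|x_i\|_{C^{r+1}}\le C$.

Because $E$ is a graph, the maps $x_i$ are injective and their images are disjoint. So the cells have dimension at most $k$, and those of lower dimension have null images. On a cell of dimension $k$, the Jacobian determinant of $x_i$ does not change sign, because a continuous injection of a connected open set has constant local degree. Therefore
\[
G_i(t)=\int\rho(x_i(t,s))\,|\det Dx_i(t,s)|\,ds
\]
satisfies $\|G_i\|_{C^r}\le C\e^{-10\theta r}$. Regard $y_i$ and $G_i$ as functions on $(0,1)^q$, constant in any missing variables. A change of variables gives
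\begin{align}\label{rep}
\E[\chi'\varphi(h)]=\sum_{i\le C}\int_{(0,1)^q}\varphi(y_i(t))\,G_i(t)\,dt,\qquad G_i\ge0,\qquad\sum_i\int G_i\le1 .
\end{align}

By the Kolmogorov--Tikhomirov theorem \cite{KT}, a $C^r$ ball of radius $K\ge1$ on $(0,1)^q$ splits into at most $\exp(C(K/\e^2)^{q/r})$ sets of uniform diameter $\e^2$. Suppose that, for two laws, the corresponding functions $y_i$ and $G_i$ fall in the same sets. By \eqref{trunc}, \eqref{rep} and duality, the laws are within $C\e$ in $W_1$. Thus
\[
H(C\e)\le C\e^{-10\theta q-3q/r}\le C\e^{-\eta}.\qedhere
\]
\end{proof}

\subsection{Smooth models}

Smoothness cannot replace the algebraic structure. Let $\mathcal S_{r,q}$ be the set of laws of $f(Z)\in\R^q$, where $Z$ is a standard Gaussian vector of any dimension and $\sup_z|D^sf(z)|\le1$ for $0\le s\le r$.

\begin{Th}\label{smooth}
For every $r$ and all small $\e$, the entropy of $\mathcal S_{r,q}$ satisfies
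\[
C^{-1}\e^{-q}L_\e^{-3rq/2}\le H(\e)\le C\e^{-q}L_\e,\qquad C=C(r,q).
\]
Hence its price is $\e^{-q}$ up to powers of $L_\e$.
\end{Th}
\begin{proof}
The upper bound holds for all laws on the unit ball, by rounding locations and masses.

For the lower bound, let $k$ be a multiple of $q$. Fix a smooth $\vartheta:\R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Put $\vartheta_1(z)=\vartheta(10kz)$, $\vartheta_0=1-\vartheta_1$ and
\[
f(z)=\sum_{\tau\in\{0,1\}^k}y_\tau\prod_{i=1}^k\vartheta_{\tau_i}(z_i),\qquad y_\tau\in[0,a]^q .
\]
Each partial derivative of order $s$ is at most $Cak^s$, so $|D^sf|\le Cak^{3s/2}$. With $a=k^{-3r/2}/C$, the law of $f(Z)$ lies in $\mathcal S_{r,q}$.

Place the $2^k$ points $y_\tau$ on a grid of spacing $\ell=a2^{-k/q}$, and shift each by $0$ or $\ell/4$ in the first coordinate. By the Gilbert--Varshamov bound, there are at least $\exp(2^k/8)$ patterns of shifts, any two of which differ in at least a quarter of the positions. Let $f,f'$ come from two such patterns, and let $\varphi$ be the distance to the set of points $y_\tau$ of $f$.

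With probability at least $0.9$, all $|Z_i|$ exceed $1/(10k)$. Given this event, $f(Z)=y_\tau$ with $\tau$ uniform. Also $|f-f'|\le\ell/4$ everywhere. Hence $\E\varphi(f')-\E\varphi(f)\ge(0.9/4-0.1)\,\ell/4=\ell/32$. Take the largest $k$ with $\ell>64\e$. Then $\ell\le C\e$, $k\le CL_\e$, and $H(\e)\ge2^k/8=(a/\ell)^q/8$. The last claim follows from Theorems \ref{upper} and \ref{lower}.
\end{proof}

\section{Conclusions}\label{sec:concl}

In the worst case over multifidelity ensembles, a distribution costs its metric entropy times as much as a mean, up to logarithms. For polynomial chaos this factor is subpolynomial, whatever the number of inputs. For such outputs, the efficiency obtained in \cite{XN} from independent residuals survives, up to that factor, under arbitrary dependence between the models.

These results concern the number of model evaluations. The selection step \eqref{select} searches a net of size $e^{H(\e)}$, and our constant in Theorem \ref{chaos} grows very quickly with $d$ and $1/\eta$. A practical selection rule and the true order of the chaos entropy remain open. So does the price for learners that may choose the next model after seeing other outputs at the same input, which our lower bound does not cover.

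\appendix
\section{Proof of Lemma \ref{decomp}}\label{app}

A \emph{form} is a homogeneous polynomial. For a form $\Phi$ of degree $e\ge1$, let $\Phi^\natural$ be $\Phi$ minus its $L^2$ projection onto $\Pi_{e-1}$, and put $|\Phi|_*=\|\Phi^\natural\|$. The operation $\natural$ replaces each monomial by the corresponding product of monic orthogonal polynomials. So $|\cdot|_*$ is a weighted Euclidean norm of the coefficients, with weights bounded above and below in terms of $e$. For $p\in\Pi_d$, let $[p]$ be its homogeneous part of degree $d$. Then $|[p]|_*\le\|p\|$. Distances between forms refer to $|\cdot|_*$.

A form of degree $d\ge2$ is \emph{$r$-decomposable} if it is a sum of at most $r$ products of two forms of lower degree, each of norm at most $\e^{-r}$. A linear form is $r$-decomposable if it is a combination of at most $r$ uniform coordinates, with coefficients at most $\e^{-r}$ in absolute value.

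\begin{Lemma}[{Kane \cite[Proposition 11 of the arXiv version]{Kane1}}]\label{kane}
Let $p$ be a polynomial of degree $d$ in standard Gaussians, with $\|p\|\le1$ and $\P(|\nabla p|<\delta)>\delta^N$. Let $\tau>0$. There are at most $C$ pairs of polynomials $u_j,v_j$ of degree less than $d$, with $\deg u_j+\deg v_j=d$, such that
\[
\|u_j\|\,\|v_j\|\le C\delta^{-\tau},\qquad\Big|\Big[p-\sum_ju_jv_j\Big]\Big|_*\le C\delta^{1-\tau}.
\]
Here $C=C(d,N,\tau)$, and the sum is empty if $d=1$.
\end{Lemma}

We first transfer this to mixed inputs. It is important that the exponent $\gamma$ below does not depend on $N$.

\begin{Lemma}\label{transfer}
Fix $d,N\ge1$ and $a\in(0,1)$, and put $\gamma=a/(100d)$. There is an integer $R=R(d,a,N)$ with the following property. Let $I$ be a set of at most $N$ uniform coordinates, and let $p\in\Pi_d$ satisfy
\[
\|p\|\le1/\e,\qquad|[p]|_*\le1,\qquad\P(|\nabla_Ip|\le\e^a)\ge\e^N .
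\]
Then $[p]$ is within $\e^\gamma$ of an $R$-decomposable form.
\end{Lemma}
\begin{proof}
\emph{Step 1: splitting the inputs.} Put $\lambda=\e^{a/(8d)}$, and let the $G_i$ be independent standard Gaussians. Put $G_i'=G_i\mathbf 1\{|G_i|\le1/(2\lambda)\}$ for uniform coordinates and $G_i'=G_i$ for Gaussian ones. We can write
\[
Z_i=Z_i'+\lambda^2\zeta_iG_i',
\]
where the pairs $(Z_i',\zeta_i)$ are independent of each other and of $G$, as follows. For a Gaussian coordinate, take $\zeta_i=1$ and $Z_i'\sim N(0,1-\lambda^4)$. For a uniform coordinate, with probability $1-\lambda$ take $\zeta_i=1$ and $Z_i'$ uniform on $[-1+\lambda,1-\lambda]$. The resulting subprobability density is at most $1/2$ and is supported where $\omega_i\ge\lambda/2$. Assign the remaining mass to $\zeta_i=0$.

Condition on $(Z',\zeta,G_I)$, and let $S=\{i\notin I:\zeta_i=1\}$. Then $p(Z)=Q(G_S')$ for a polynomial $Q$ with $[Q]=\lambda^{2d}[p]_S$, where the subscript sets the variables outside $S$ to zero. Moreover,
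\[
|\nabla Q(G'_S)|\le\lambda^2(2/\lambda)^{1/2}|\nabla_Ip|\le|\nabla_Ip|.
\]
By Markov's inequality, for a set of conditioning values of probability at least $\e^N/4$,
\begin{align}\label{cond}
\P(|\nabla Q(G_S')|\le\e^a)\ge\e^N/2,\qquad\E\,Q(G_S')^2\le4\e^{-N-2}.
\end{align}

\emph{Step 2: the omitted coordinates.} Let $\iota_i$ be the squared norm of the part of $[p]$ that involves $z_i$, so $\sum_i\iota_i\le d$. Call $i$ heavy if $\iota_i>\sqrt\lambda$, and light otherwise. There are at most $d/\sqrt\lambda$ heavy indices. So at least $k$ of them have $\zeta_i=0$ with probability at most $(d\sqrt\lambda)^k$.

Let $W=\sum_{i\text{ light}}\iota_i(1-\zeta_i)$. For $j\ge1$ we have $\lambda\sum_{i\text{ light}}\iota_i^j\le d\lambda^{j/2}$. Expanding $W^k$ gives $\E W^k\le C\lambda^{k/2}$, so $\P(W>\lambda^{1/4})\le C\lambda^{k/4}$.

For a large bounded $k$, both probabilities are less than $\e^N/8$. Fix conditioning values that satisfy \eqref{cond} and avoid both events. Then $[p]-[p]_S$ is within $\lambda^{1/8}$ of a sum of at most $N+k$ terms $z_i\Psi_i$. Each $i$ here is a uniform coordinate, and each $\Psi_i$ is a form of bounded norm (a bounded constant if $d=1$).

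\emph{Step 3: passing to Gaussians.} Expand $Q=\sum_\alpha Q_\alpha\psi_\alpha$ in products of the orthonormal polynomials of $G_S'$. Put $\widetilde Q=\sum_\alpha Q_\alpha\mathrm{He}_\alpha$, with normalized Hermite polynomials. For every fixed $K$, each fixed moment of $|G_i-G_i'|$ is $O(\e^K)$. So the coefficients of the two univariate families differ by $O(\e^K)$ up to degree $d$. It follows that $|[\widetilde Q]-[Q]|_*=O(\e^K)$, and that each difference $(\partial_i\psi_\alpha)(G')-(\partial_i\mathrm{He}_\alpha)(G)$ has norm $O(\e^K)$.

For fixed $i$, two such differences are orthogonal unless their multi-indices have the same support. Each support carries boundedly many multi-indices, and each $\alpha$ contributes to at most $d$ values of $i$. Hence
\[
\E|\nabla Q(G_S')-\nabla\widetilde Q(G_S)|^2\le C\e^{2K}\sum_\alpha Q_\alpha^2 .
\]
With $K$ large, \eqref{cond} gives $\P(|\nabla\widetilde Q(G_S)|<2\e^a)\ge\e^N/4$. The Gaussian norm of $\widetilde Q$ is at most $2\e^{-1-N/2}$.

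Apply Lemma \ref{kane} to $\e^{1+N/2}\widetilde Q/2$, with $\delta=\e^{a+1+N/2}$, probability exponent $2$, and $\tau$ defined by $\delta^\tau=\e^{a/2}$. (If $[\widetilde Q]=0$, no decomposition is needed.) It shows that $[\widetilde Q]$ is within $C\e^{a/2}$ of a $C$-decomposable form. Dividing by $\lambda^{2d}=\e^{a/4}$ gives the same conclusion for $[p]_S$, with error $C\e^{a/4}$. Together with Step 2, the total error is at most $\lambda^{1/8}+C\e^{a/4}\le\e^\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{decomp}]
We use induction on $d$, with a growth function in the manner of Green and Tao \cite{GT}. Put $\gamma=\theta/(300d)$. An integer-valued function $R(r)$, depending only on $d,q,N,\theta$, will be specified in Step 2.

\emph{Step 1: the leading forms.} We maintain a representation
\[
[f]=A\Phi+u+e .
\]
Here $A$ is a $q\times k$ matrix, and $\Phi$ is a vector of $k$ forms with $|a\cdot\Phi|_*\le1$ for all unit $a$. Each $u_i$ is $r$-decomposable, and $|e_i|_*\le(q-k)\e^{N+1}$. We may replace $(A,\Phi)$ by $(AO^\top,O\Phi)$ for any orthogonal $O$. Start with $k=q$, $A=\sqrt q\,\mathrm{Id}$, $\Phi=[f]/\sqrt q$, $u=e=0$ and $r=1$. Apply the following moves while one is possible.
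\begin{enumerate}
\item[(a)] Suppose $A$ has a singular value at most $\e^{N+1}$. Rotate so that its first column has at most this norm. Move the contribution of that column into $e$, and decrease $k$ by one.
\item[(b)] Otherwise, suppose some unit combination of $\Phi$ is within $\e^\gamma$ of an $R(r)$-decomposable form $\Psi$. Rotate so that $\Phi_1=\Psi+\e^\gamma\Phi_1'$ with $|\Phi_1'|_*\le1$. Add $A_{i1}\Psi$ to each $u_i$, and update
\[
\Phi\leftarrow(\Phi_1',\Phi_2,\dots,\Phi_k)/\sqrt2,\qquad A\leftarrow\sqrt2\,A\operatorname{diag}(\e^\gamma,1,\dots,1),\qquad r\leftarrow r+R(r)+1 .
\]
\end{enumerate}
The stated properties persist as long as $\|A\|_{\mathrm{op}}\le1/\e$. In that range, $\det(A^\top A)^{1/2}$ lies between $\e^{(N+1)q}$ and $\e^{-q}$ before each move (b). The move multiplies it by $2^{k/2}\e^\gamma\le\e^{\gamma/2}$. So there are at most $2q(N+2)/\gamma+1$ consecutive moves (b), and there are at most $q$ moves (a). Each move increases $\|A\|_{\mathrm{op}}$ by a factor of at most $\sqrt2$, so for small $\e$ it never reaches $1/\e$. The process therefore stops after boundedly many moves, and the final $r$ is bounded.

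\emph{Step 2: the lower-degree terms.} Put $F=\Phi^\natural$, so $\|F_j\|\le1$. Suppose $d\ge2$, and apply $\natural$ to every factor in $u$. This gives
\[
f_i=(AF)_i+\sum_{j\le r}u_{ij}v_{ij}+f_i'+e_i^\natural,\qquad u_{ij},v_{ij},f_i'\in\Pi_{d-1}.
\]
By \eqref{mom}, these $q(2r+1)$ polynomials of lower degree have norm at most $\e^{-2r-1}$. Multiply them by $\e^{2r+1}$ and apply the induction hypothesis, with parameters $\theta/4$ and $N+4r+3$. We obtain $I$ and $g'\in\Pi_{d-1}^{m'}$, with $|I|$ and $m'$ at most a number $M(r)$ that does not depend on the function $R$. Each lower-degree polynomial is within $\e^{N+2r+2}$ of a polynomial of bounded degree in $(Z_I,g')$.

If $d=1$, let $I$ consist of the coordinates in $u$, let $g'$ be empty, and put $M(r)=qr$.

In both cases, \eqref{mom} shows that each $f_i$ is within $C\e^{N+1}\le\e^N$ of a polynomial of bounded degree in $(Z_I,F,g')$. We now define
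\[
g=(F,g'),\qquad N'=N+3(q+M(r))+1,\qquad R(r)=R(d,\theta/3,N'),
\]
where the last number comes from Lemma \ref{transfer}.

\emph{Step 3: nondegeneracy.} Suppose that $\P(s_I(g)<\e^\theta)>\e^N$. By the induction hypothesis and \eqref{mom}, with probability at least $\e^N/2$ we have simultaneously
\[
s_I(g)<\e^\theta,\qquad s_I(g')\ge\e^{\theta/4},\qquad|\nabla_Ig|\le\e^{-\theta/8}.
\]
On this event, some unit vector $(a,a')$ satisfies $|\nabla_I(a\cdot F+a'\cdot g')|<\e^\theta$. It must have $|a|\ge\e^{\theta/2}$. Otherwise $|a'|\ge1/2$, and we would get $\e^{\theta/4}/2\le\e^\theta+\e^{3\theta/8}$, which is false for small $\e$.

The set of unit vectors with $|a|\ge\e^{\theta/2}$ contains an $\e^2$-net of itself of size at most $\e^{-3(q+M(r))}$. By the pigeonhole principle, for one fixed net point the polynomial $p=(a\cdot F+a'\cdot g')/|a|$ satisfies
\[
\P(|\nabla_Ip|\le2\e^{\theta/2})\ge\e^{N'}.
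\]
We have $2\e^{\theta/2}\le\e^{\theta/3}$, $\|p\|\le1/\e$ and $|I|\le N'$. Since $g'$ has lower degree, $[p]=(a/|a|)\cdot\Phi$, which has norm at most $1$. By Lemma \ref{transfer}, this unit combination of $\Phi$ is within $\e^\gamma$ of an $R(r)$-decomposable form. A further move was therefore possible in Step 1, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BN} G. Binyamini and D. Novikov. The Yomdin--Gromov algebraic lemma revisited. \emph{Arnold Math. J.} 7 (2021).
\bibitem{BKZ} V. I. Bogachev, E. D. Kosov and G. I. Zelenov. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality. \emph{Trans. Amer. Math. Soc.} 370 (2018).
\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001).
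\bibitem{Dixon} T. Dixon, A. Gorodetsky, J. Jakeman, A. Narayan and Y. Xu. Optimally balancing exploration and exploitation to automate multi-fidelity statistical estimation. arXiv:2505.09828.
\bibitem{Dudley} R. M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.} 40 (1969).
\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008).
\bibitem{GNR} M. B. Giles, T. Nagapetyan and K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. \emph{SIAM/ASA J. Uncertain. Quantif.} 3 (2015).
\bibitem{GGEJ} A. Gorodetsky, G. Geraci, M. Eldred and J. Jakeman. A generalized approximate control variate framework for multifidelity uncertainty quantification. \emph{J. Comput. Phys.} 408 (2020).
\bibitem{GT} B. Green and T. Tao. The distribution of polynomials over finite fields, with applications to the Gowers norms. \emph{Contrib. Discrete Math.} 4 (2009).
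\bibitem{Han} R. Han, B. Kramer, D. Lee, A. Narayan and Y. Xu. An approximate control variates approach to multifidelity distribution estimation. arXiv:2303.06422.
\bibitem{HMP} R. Herry, D. Malicet and G. Poly. Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
\bibitem{Jones} C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180.
\bibitem{Kane1} D. M. Kane. A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. \emph{Ann. Probab.} 45 (2017). arXiv:1204.0543.
\bibitem{Kane2} D. M. Kane. A pseudorandom generator for polynomial threshold functions of Gaussian with subpolynomial seed length. arXiv:1210.1280.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\e$-entropy and $\e$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14 (1959).
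\bibitem{KZ} E. Kosov and A. Zhukova. Nondegeneracy and regularity of polynomial pushforwards. arXiv:2608.01516.
\bibitem{KN} S. Krumscheid and F. Nobile. Multilevel Monte Carlo approximation of functions. \emph{SIAM/ASA J. Uncertain. Quantif.} 6 (2018).
\bibitem{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem{Oliveira} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166 (2016).
\bibitem{PWG} B. Peherstorfer, K. Willcox and M. Gunzburger. Optimal model management for multifidelity Monte Carlo estimation. \emph{SIAM J. Sci. Comput.} 38 (2016).
\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle} (1980--81).
\bibitem{SU} D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. \emph{SIAM/ASA J. Uncertain. Quantif.} 8 (2020).
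\bibitem{Villani} C. Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{XKKN} Y. Xu, V. Keshavarzzadeh, R. M. Kirby and A. Narayan. A bandit-learning approach to multifidelity approximation. \emph{SIAM J. Sci. Comput.} 44 (2022).
\bibitem{XN} Y. Xu and A. Narayan. Budget-limited distribution learning in multifidelity problems. \emph{Numer. Math.} 153 (2023). arXiv:2105.04599.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27 (1999).
\bibitem{Yatracos} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13 (1985).
\end{thebibliography}

\end{document}
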